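\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\om}{\omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\gamma}
\newcommand{\nm}[1]{\|#1\|_\gamma}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{Extrapolating from a Longer Past:\\ Faster and Optimal Linear Rates for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a $\mu$-strongly monotone, $L$-Lipschitz variational inequality, the known linear rates reduce the squared error by about $\exp(-c\,t\mu/L)$ in $t$ operator calls. Gidel et al.\ proved $c=1/4$ for extrapolation from the past, and later work reached $c=1$. We show that no deterministic method can exceed $c=1$ under the weakened monotonicity condition used in the standard proofs. We then give an explicit method with $c>1.188$ under the original assumptions. It makes one feasible call and one projection per iteration. When the operator is also differentiable at the solution, we determine the optimal dimension-free asymptotic rate for every condition number, under arbitrary convex constraints. It corresponds to $c=8/(3\sqrt3)\approx1.54$. For affine operators, a projected method built from Faber polynomials matches the lower bound up to a factor that tends to $2$.
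\end{abstract}

\section{Introduction}\label{sec:intro}

Variational inequality problems (VIPs) describe the equilibria of smooth games, including those that arise in adversarial training. Their operators can have a large rotational part, which makes the projected gradient method slow. The method of \citet{popov1980}, also called \emph{extrapolation from the past}, compensates for rotation by using the previous value of the operator, so each iteration costs a single call. \citet[Thm.~1]{gidel2019} proved that it converges linearly on any closed convex set when the operator is $\mu$-strongly monotone and $L$-Lipschitz:
\begin{equation}\label{eq:source}
\|\om_t-\om^*\|^2\le\Big(1-\frac{\mu}{4L}\Big)^t\|\om_0-\om^*\|^2 .
\end{equation}

The order $\mu/L$ cannot be improved, so the remaining question is the constant in front of it. We call this constant the \emph{exponent}. The number of calls needed for a high accuracy is inversely proportional to it. To our knowledge, the best published exponent is $1$. It is attained with constraints by \citet{kotsalis2022}, and without constraints by a quite different method of \citet{yoon2022}. The best lower bound leaves room for an exponent of $8/(3\sqrt3)$ \citep{shugart2025}.

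\paragraph{Contributions.}
We first identify an obstacle. The proofs of \citet{gidel2019} and \citet{kotsalis2022} apply strong monotonicity only between a query point and the solution. We compute the optimal rate under this weaker condition and find that its exponent is exactly $1$ (Prop.~\ref{prop:barrier}).

We get past the obstacle by also applying monotonicity between queries that are four iterations apart. This gives a method with constant coefficients, finite memory and exponent larger than $1.188$, under the same assumptions as \eqref{eq:source} (Thm.~\ref{thm:main}).

We then close the remaining gap for operators that are differentiable at the solution. For affine operators we prove upper and lower bounds with the same linear rate, for every value of $\mu/L$ (Thms.~\ref{thm:faber} and~\ref{thm:lower}). The upper bound holds on every closed convex set and uses only feasible calls. A combination of our two methods converges globally and, after a transient, comes arbitrarily close to this optimal rate on differentiable operators (Thm.~\ref{thm:combined}). Table~\ref{tab:rates} summarizes the results.

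\begin{table}[t]
\centering\small
\begin{tabular}{lllc}
\toprule
Result & Lipschitz operators covered & Exponent & Optimal\\
\midrule
\citet{gidel2019} & strongly monotone & $0.25$ & no\\
\citet{yoon2022} & strongly monotone, no constraints & $1$ & no\\
\citet{kotsalis2022} & strongly monotone & $1$ & no\\
Thm.~\ref{thm:main} & strongly monotone & $1.188\ldots$ & open\\
Thms.~\ref{thm:faber}--\ref{thm:combined} & strongly monotone, differentiable at $\om^*$ & $1.539\ldots$ & yes\\
\midrule
\citet{kotsalis2022}, Prop.~\ref{prop:barrier} & condition \eqref{eq:minty} only & $1$ & yes\\
\bottomrule
\end{tabular}
\caption{Exponents per operator call (larger is better). For non-affine operators, the value $1.539\ldots$ is approached arbitrarily closely after a transient. Optimality refers to dimension-free bounds for deterministic methods.}\label{tab:rates}
\end{table}

\paragraph{Outline.}
The setting and the obstacle are described in \S\ref{sec:background}. The method for general operators is in \S\ref{sec:longer}, the method for affine operators is in \S\ref{sec:affine}, and the two are combined in \S\ref{sec:combining}. We compare with earlier work in \S\ref{sec:related}. The proofs are in the appendix.

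\section{Linear rates for variational inequality problems}\label{sec:background}

\subsection{Problem formulation}
Let $\Omega\subset\R^d$ be nonempty, closed and convex, let $P_\Omega$ be the Euclidean projection onto it, and let $F:\Omega\to\R^d$. We seek $\om^*\in\Omega$ such that
\begin{equation}\label{eq:vip}\tag{VIP}
F(\om^*)^\top(\om-\om^*)\ge0\qquad\forall\om\in\Omega .
\end{equation}

\begin{assumption}\label{ass}
There are $0<\mu\le L$ such that, for all $\om,\om'\in\Omega$,
\[
(F(\om)-F(\om'))^\top(\om-\om')\ge\mu\|\om-\om'\|^2
\quad\text{and}\quad
\|F(\om)-F(\om')\|\le L\|\om-\om'\| .
\]
\end{assumption}

Under this assumption \eqref{eq:vip} has a unique solution. Throughout, $\om_0\in\Omega$ is the starting point, and
\[
q:=\mu/L,\qquad R:=\|\om_0-\om^*\| .
\]

\subsection{Rates and exponents}
A \emph{deterministic method} knows $\Omega,\mu,L,\om_0$ and learns about $F$ by evaluating it at adaptively chosen points. Our lower bounds count these calls and place no limit on other computations, including projections. A guarantee has \emph{rate} $\rho=\rho(q)$ if the output after $t$ calls is within distance $C\rho^tR$ of $\om^*$, where $C$ does not depend on $t$ or $d$. Its \emph{exponent} is $\lim_{q\to0}2q^{-1}\log(1/\rho)$.

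The bound \eqref{eq:source} has exponent $1/4$. \citet[Thm.~2.3]{kotsalis2022} obtain $\rho^{-2}=1+q$, and \citet[Thm.~5]{yoon2022} obtain $\rho^{-2}=q+\sqrt{1+q^2}$ per call. Both have exponent $1$.

\subsection{The limit of the standard analysis}
Strong monotonicity and \eqref{eq:vip} imply
\begin{equation}\label{eq:minty}
F(\om)^\top(\om-\om^*)\ge\mu\|\om-\om^*\|^2\qquad\forall\om\in\Omega .
\end{equation}
This is the only consequence of monotonicity used by \citet{gidel2019} to prove \eqref{eq:source}, and \citet{kotsalis2022} take it as their hypothesis. The next result, proved in \S\ref{app:barrier}, shows how far it can lead.

\begin{proposition}\label{prop:barrier}
Define $\rho_0\in(0,1)$ by $\rho_0^{-1}-\rho_0=q$. Consider the VIPs whose operator is $L$-Lipschitz and satisfies \eqref{eq:minty} at a solution $\om^*$.
\begin{enumerate}
\item[(i)] With $\om_{-1}=\om_0$ and $\eta=1/(2\rho_0L)$, the updates
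\[
\om_{t+1}=P_\Omega\big[\om_t-\eta F(\om_t)-\eta\rho_0^2\,(F(\om_t)-F(\om_{t-1}))\big]
\]
give $\|\om_t-\om^*\|^2\le2\rho_0^{2t}R^2$ for all $t\ge0$.
\item[(ii)] Let $q\le1/4$ and $N\ge1$. For each deterministic method there is a VIP in this class, with $R>0$, on which the output $\hat\om$ after $N$ calls satisfies $\|\hat\om-\om^*\|^2\ge\frac12\rho_0^{2N}R^2$.
\end{enumerate}
\end{proposition}

Part (i) is the method and argument of \citet{kotsalis2022} with a slightly longer step. The new part is (ii). Since $\rho_0$ has exponent $1$, a better exponent requires more of Assumption~\ref{ass} than \eqref{eq:minty} and Lipschitz continuity.

\section{Extrapolation from a longer past}\label{sec:longer}

\subsection{The update}
Our method evaluates $F$ at a convex combination of the last two iterates. It keeps four operator values and five displacements. Starting from $\om_t=\om_0$ for $t\le0$, it performs, for $t\ge1$,
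\begin{align}
\text{Evaluate $F$ at:}\quad&\om'_{t-1}=\tfrac34\om_{t-1}+\tfrac14\om_{t-2},\label{eq:query}\\
\text{Update:}\quad&\om_t=P_\Omega\Big[\om_{t-1}-\sum_{j=1}^4\frac{A_j}{D_0}F(\om'_{t-j})-\sum_{j=1}^5\frac{D_j}{D_0}(\om_{t-j}-\om_{t-j-1})\Big],\label{eq:update}
\end{align}
where $\om'_t=\om_0$ for $t\le0$. Each iteration uses one projection and one new call, at a point of $\Omega$.

The coefficients depend only on $\mu$ and $L$. Define $\rho_1\in(0,1)$ and $\gamma>1$ by
\begin{equation}\label{eq:rho1}
\rho_1^{-1}-\rho_1=\nu q,\qquad \nu:=\frac{144}{\sqrt{14680}}=1.188\ldots,\qquad\gamma:=\rho_1^{-2}.
\end{equation}
We write $H_j$ for the coefficient of $w^j$ in a polynomial $H(w)$. Let
\begin{align*}
Q&:=3+w,\qquad K:=3+4w+4w^2+4w^3+w^4,\\
A&:=(36+33\gamma+5\gamma^2)\,w-(33+5\gamma-4\gamma^2)\,w^2-\gamma w^3-3w^4,\\
T&:=(33\gamma+5\gamma^2-4\gamma^3)-(3-5\gamma+4\gamma^2+4\gamma^3)\,w-(4+4\gamma+4\gamma^2+\gamma^3)\,w^2\\
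&\qquad-(2+\gamma)^2w^3-(4+\gamma)\,w^4-w^5 .
\end{align*}
For any polynomial $H$, put
\begin{equation}\label{eq:hat}
H^{[k]}:=\sum_{j\ge0}\gamma^jH_jH_{j+k},\qquad
\widehat H:=2\sum_{k\ge0}\big(H^{[k]}-\gamma H^{[k+1]}\big)w^k .
\end{equation}
The remaining coefficients in \eqref{eq:update} are those of
\begin{equation}\label{eq:D}
D:=\frac{L}{8\sqrt\gamma}\big(\tau\widehat Q+\tau^{-1}\widehat T\big)+\frac\mu4\big(54\gamma-\widehat K\big),
\qquad\text{where}\quad\tau:=\sqrt{T^{[0]}/Q^{[0]}} .
\end{equation}
We show in Lemma~\ref{lem:D0} that $D_0>0$. As $q\to0$, the weights $LA_j/D_0$ tend to about $(1.461,-0.671,-0.020,-0.059)$, and the weights $D_j/D_0$ tend to about $(0.324,-0.021,-0.040,-0.053,-0.014)$.

\subsection{Convergence}

\begin{theorem}[Linear convergence of extrapolation from a longer past]\label{thm:main}
There is an absolute constant $C$ such that, under Assumption~\ref{ass}, the iterates \eqref{eq:query}--\eqref{eq:update} satisfy
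\[
\|\om_t-\om^*\|^2\le C\rho_1^{2t}\,\|\om_0-\om^*\|^2\qquad\forall t\ge0 .
\]
The exponent of this bound is $\nu>1.188$.
\end{theorem}

The proof, given in \S\ref{app:main}, has two steps. The first is a weighted inequality that holds for every feasible sequence that equals $\om^*$ at all but finitely many times, whether or not it follows the method. This is where monotonicity between $\om'_t$ and $\om'_{t-4}$ is used. The momentum weights $D_j$ are chosen to cancel all inner products between distinct displacements. In the second step we apply the inequality to the actual iterates, after moving the last one halfway to $\om^*$. The projections control the intermediate terms, and the last term measures the error.

For every $q$ we have $\rho_1<\rho_0$, and $\rho_0$ is already smaller than the rates of \citet{kotsalis2022} and \citet{yoon2022}. For $q\le3/4$, the rate $\rho_1$ is also smaller than the rate $\sqrt{1-q^2}$ of the projected gradient method.

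No choice of a constant step size $\eta$ lets Popov's method reach the exponent $\nu$. For $F(\om)=\lambda\om$ on $\C\simeq\R^2$, its characteristic roots are $\frac12-\eta\lambda\pm(\frac14+\eta^2\lambda^2)^{1/2}$. Stability for $\lambda=\mu+i\sqrt{L^2-\mu^2}$ forces $\eta L\le1/\sqrt3+o(1)$ as $q\to0$, and $\lambda=\mu$ gives a root that is at least $1-\eta\mu$. Its exponent is therefore at most $2/\sqrt3<1.155$.

\section{Optimization of affine VIPs at the optimal rate}\label{sec:affine}

Assume from now on that $\mu<L$. If $F$ is affine, Assumption~\ref{ass} can be applied to all linear combinations of the displacements, and we can exploit it fully. The relevant object is the circular segment
\[
E:=\{\lambda\in\C:\ \re\lambda\ge\mu,\ |\lambda|\le L\}.
\]
Set
\begin{equation}\label{eq:rhostar}
\alpha:=\arccos q,\qquad\beta:=\frac{\pi(\pi-\alpha)}{2\pi-\alpha},\qquad
\rho_*:=2\sin\frac{\pi\alpha}{4\pi-2\alpha}=1-\frac{4q}{3\sqrt3}+O(q^2).
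\end{equation}
The number $\rho_*$ is the convergence factor found by \citet{bgt2005} for GMRES on linear systems. Its exponent is $8/(3\sqrt3)$. The equation
\begin{equation}\label{eq:psi}
\frac{\psi(z)-Le^{-i\alpha}}{\psi(z)-Le^{i\alpha}}=\Big(\frac{z-e^{i\beta}}{z-e^{-i\beta}}\Big)^{2-\alpha/\pi}
\end{equation}
defines a conformal map $\psi$ from $\{|z|>1\}$ onto $\C\setminus E$ (Lemma~\ref{lem:psi}). We obtain three real sequences from the expansions at infinity
\begin{equation}\label{eq:abc}
-\frac1{z\psi'(z)}=\sum_{j\ge0}a_jz^{-j},\qquad
\frac{\psi(z)}{z\psi'(z)}=\sum_{j\ge0}b_jz^{-j},\qquad
\frac{z\psi'(z)}{\psi(z)}=\sum_{j\ge0}c_jz^{-j}.
\end{equation}
Here $a_0=0$, $b_0=c_0=1$, and all $c_j$ are positive (Lemma~\ref{lem:signs}). For $t\ge1$, the \emph{projected Faber method} is
\begin{equation}\label{eq:faber}
\om_t=P_\Omega\Big[-\frac1{c_t}\sum_{s=0}^{t-1}c_s\big(b_{t-s}\,\om_s+a_{t-s}F(\om_s)\big)\Big].
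\end{equation}
It uses the whole past, but still makes one feasible call and one projection per iteration.

\begin{theorem}[Convergence of the projected Faber method]\label{thm:faber}
If $F$ is affine and satisfies Assumption~\ref{ass}, the iterates \eqref{eq:faber} satisfy
\[
\|\om_t-\om^*\|\le\frac{2\rho_*^t}{1-\rho_*^t}\,\|\om_0-\om^*\|\qquad\forall t\ge1 .
\]
\end{theorem}

When $\Omega=\R^d$, the error is a normalized Faber polynomial of the matrix of $F$ applied to $\om_0-\om^*$, and the estimate follows from a theorem of \citet{beckermann2005}. With constraints the iteration is nonlinear and has no such representation. Thm.~\ref{thm:faber} shows that the estimate holds nonetheless. It needs no regularity of $\Omega$ and no identification of active constraints.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $N\ge1$, $\Omega=\R^{2N+2}$ and $\om_0=0$. For each deterministic method there is an affine $F$ satisfying Assumption~\ref{ass}, with $R>0$, on which the output $\hat\om$ after $N$ calls satisfies $\|\hat\om-\om^*\|\ge\rho_*^NR$.
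\end{theorem}

Both theorems are proved in \S\ref{app:affine}. Letting $N\to\infty$ in Thms.~\ref{thm:main} and~\ref{thm:lower} shows that $\rho_*\le\rho_1$.

\section{Combining the two methods}\label{sec:combining}

An operator that is differentiable at $\om^*$ is nearly affine in a neighborhood of $\om^*$, but the method does not know this neighborhood. We therefore try \eqref{eq:faber} for a fixed number of iterations and check the outcome with the residual
\[
\res(\om):=\big\|\om-P_\Omega[\om-F(\om)/L]\big\|,
\]
which costs one call and one projection. Fix $0<\epsilon<1-\rho_1$ and integers $n,m\ge1$. Set $\bar\om=\om_0$, compute $\res(\bar\om)$, and repeat the following epoch.
\begin{enumerate}
\item Run $n$ iterations of \eqref{eq:faber} from $\bar\om$. Call the result $\om^+$ and compute its residual.
\item If $\res(\om^+)\le(\rho_*+\epsilon)^{n+1}\res(\bar\om)$, replace $\bar\om$ by $\om^+$.
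\item Otherwise, run $m$ iterations of \eqref{eq:query}--\eqref{eq:update} from $\bar\om$, replace $\bar\om$ by the result, and compute its residual.
\end{enumerate}
Let $\bar\om_t$ be the outcome of the last epoch completed within $t$ calls, not counting the initial call ($\bar\om_t=\om_0$ if there is none).

\begin{theorem}[Optimal rate for differentiable operators]\label{thm:combined}
There are $n,m,C'$ and $\delta>0$, depending only on $q$ and $\epsilon$, such that the following holds under Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] For all $t\ge0$, $\|\bar\om_t-\om^*\|\le C'(\rho_1+\epsilon)^tR$.
\item[(ii)] Suppose that $F$ is differentiable at $\om^*$ with derivative $J$ (Def.~\ref{def:diff}). Choose $r\in(0,\infty]$ such that
\begin{equation}\label{eq:remainder}
\|F(\om)-F(\om^*)-J(\om-\om^*)\|\le\delta L\|\om-\om^*\|
\end{equation}
for all $\om\in\Omega$ with $\|\om-\om^*\|\le r$. Let $t_0\ge0$ be the least integer with $C'(\rho_1+\epsilon)^{t_0}R\le r$. Then
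\[
\|\bar\om_t-\om^*\|\le C'(\rho_1+\epsilon)^{t_0}(\rho_*+\epsilon)^{t-t_0}R\qquad\forall t\ge t_0 .
\]
\end{enumerate}
\end{theorem}

The proof is in \S\ref{app:combined}. The method uses neither $J$ nor $r$. If the Jacobian of $F$ is $M$-Lipschitz, one can take $r=2\delta L/M$, so the transient $t_0$ grows logarithmically with $MR/L$ and does not depend on the dimension. By Thm.~\ref{thm:lower}, no deterministic method satisfies (ii) for all small $\epsilon$ with a smaller number in place of $\rho_*$.

\section{Related Work}\label{sec:related}

After \citet{gidel2019}, linear rates for optimistic and forward-reflected methods were proved by \citet{mokhtari2020}, \citet{malitsky2020} and \citet{kotsalis2022}. The last of these is the closest predecessor of Thm.~\ref{thm:main}. \citet{huang2021} combine optimism with several kinds of momentum, and \citet{yoon2022} use anchoring. Monotonicity between iterates is central to the last-iterate analyses of \citet{gorbunov2022} and \citet{cai2022}, which concern sublinear rates for $\mu=0$. Recent work on single-call methods relaxes Lipschitz continuity \citep{greenberg2026,ou2026}, which is a separate question from ours.

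Faber polynomials have long been used to solve linear systems \citep{eiermann1989}. For that problem, the value $\rho_*$ is due to \citet{bgt2005}, and the bound of $2$ on Faber polynomials of an operator is due to \citet{beckermann2005}. Our Lemma~\ref{lem:faberpos} rests on the same positivity property of convex sets as his result. \citet{azizian2020} applied approximation theory on spectral sets to unconstrained games, with local rates. \citet{shugart2025} used the conformal map of a half-disc to show that Krylov methods have exponent at most $8/(3\sqrt3)$. Thm.~\ref{thm:lower} is a refinement of their bound: it has the exact rate for each $q$ and covers all deterministic methods, through the classical resisting-oracle argument \citep{nemirovsky1992}. The main addition in \S\ref{sec:affine} is the upper bound with constraints.

Our inequalities over arbitrary sequences are passivity inequalities in the sense of control theory \citep{zames1966}. They are close to the integral quadratic constraints used for optimization by \citet{lessard2016} and for games by \citet{zhang2021}. The idea of choosing a method to cancel the cross terms in its own proof appears in \citet{drori2020}. For strongly convex minimization, \citet{li2025} transfer unconstrained rates to projected methods, and \citet{upadhyaya2026} give an optimal composite method.

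\section{Conclusion}
Under the assumptions of \citet{gidel2019}, a longer memory raises the best known exponent from $1$ to more than $1.188$, with one call and one projection per iteration. Such a gain is impossible under condition \eqref{eq:minty} alone. For operators that are differentiable at the solution, the optimal asymptotic rate is $\rho_*$, with or without constraints.

We have not determined the optimal exponent for uniform bounds over all operators satisfying Assumption~\ref{ass}. It lies between $1.188$ and $1.540$. The weights in \eqref{eq:query} and the lag of four were chosen to keep the proof checkable by hand, and we do not claim that they are optimal. Our methods need to know $\mu$ and $L$, and we have not studied stochastic operators or randomized methods.

\appendix

\section{Definitions and standard facts}\label{app:defs}

\subsection{Projection and residual}
The projection is nonexpansive, and $\om=P_\Omega[v]$ satisfies $(\om-v)^\top(\om-\om')\le0$ for all $\om'\in\Omega$. Taking $\om'=\om^*$ and using \eqref{eq:vip} gives the following lemma.

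\begin{lemma}\label{lem:proj}
If $\om=P_\Omega[v]$ and $\lambda,\lambda'\ge0$, then $\big(\lambda(\om-v)-\lambda'F(\om^*)\big)^\top(\om-\om^*)\le0$.
\end{lemma}

\begin{lemma}\label{lem:res}
Under Assumption~\ref{ass}, $\frac q2\|\om-\om^*\|\le\res(\om)\le3\|\om-\om^*\|$ for all $\om\in\Omega$.
\end{lemma}
\begin{proof}
The map $\om\mapsto e:=\om-P_\Omega[\om-F(\om)/L]$ is $3$-Lipschitz and vanishes at $\om^*$, which gives the upper bound. Let $x=\om-\om^*$ and $f=F(\om)-F(\om^*)$. Lemma~\ref{lem:proj} with $\lambda=L$ and $\lambda'=1$ gives $(f-Le)^\top(x-e)\le0$. Hence $\mu\|x\|^2\le f^\top x\le Le^\top x+f^\top e\le2L\|e\|\|x\|$.
\end{proof}

\subsection{Differentiability at the solution}
\begin{definition}\label{def:diff}
The operator $F$ is differentiable at $\om^*$, with derivative $J\in\R^{d\times d}$, if $F(\om)-F(\om^*)-J(\om-\om^*)=o(\|\om-\om^*\|)$ as $\om\to\om^*$ within $\Omega$.
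\end{definition}

\begin{lemma}\label{lem:J}
Let $W:=\spn(\Omega-\Omega)$. If Assumption~\ref{ass} holds and $F$ has derivative $J$ at $\om^*$, then $y^{\mathsf H}Jy\in E$ for every unit vector $y\in W+iW$.
\end{lemma}
\begin{proof}
Given $\om,\om'\in\Omega$, apply Assumption~\ref{ass} to $\om^*+s(\om-\om^*)$ and $\om^*+s(\om'-\om^*)$, and let $s\downarrow0$. This gives $x^\top Jx\ge\mu\|x\|^2$ and $\|Jx\|\le L\|x\|$ for $x=\om-\om'$. Since $\Omega-\Omega$ is convex and symmetric, every $x\in W$ is a multiple of such a difference. Adding the inequalities for the real and imaginary parts of $y$ gives $\re y^{\mathsf H}Jy\ge\mu$ and $|y^{\mathsf H}Jy|\le\|Jy\|\le L$.
\end{proof}

\subsection{Faber polynomials}
Let $E\subset\C$ be compact and convex with more than one point. Let $\psi$ map $\{|z|>1\}$ conformally onto $\C\setminus E$, with $\psi(\infty)=\infty$. The Faber polynomials $\Phi_t$ are defined by the expansion at infinity
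\begin{equation}\label{eq:generating}
\frac{z\psi'(z)}{\psi(z)-\lambda}=\sum_{t\ge0}\Phi_t(\lambda)z^{-t},
\end{equation}
and $\Phi_t$ has degree $t$. We use two classical facts. For $|z|>1$,
\begin{align}
\re\frac{\psi(z)-\lambda}{z\psi'(z)}&\ge0\qquad\forall\lambda\in E,\label{eq:star}\\
|\Phi_t(\psi(z))-z^t|&\le1\qquad\forall t\ge1.\label{eq:KP}
\end{align}
The first is the analytic form of the fact that $E$ is starlike about each of its points \citep[Ch.~2]{pommerenke1975}. The second is due to \citet{kovari1967}. Both are usually stated with $\psi'(\infty)>0$, but they are invariant under rotations of $z$.

\section{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}
Write $\rho=\rho_0$ and $\theta=\rho^2$, so that $\mu=L(1-\theta)/\rho$.

\subsection{Upper bound}
Let $x_t=\om_t-\om^*$, $u_t=\om_t-\om_{t-1}$ and $\Delta_t=F(\om_t)-F(\om_{t-1})$. The projection inequality gives
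\[
\|x_{t+1}\|^2\le\|x_t\|^2-\|u_{t+1}\|^2-2\eta\big(F(\om_{t+1})-\Delta_{t+1}+\theta\Delta_t\big)^\top x_{t+1}.
\]
We apply \eqref{eq:minty} at $\om_{t+1}$, use $1+2\eta\mu=1/\theta$, and bound
\[
-2\eta\theta\Delta_t^\top u_{t+1}\le\rho\|u_t\|\|u_{t+1}\|\le\tfrac\theta2\|u_t\|^2+\tfrac12\|u_{t+1}\|^2 .
\]
This yields $V_{t+1}\le\theta V_t$ for $V_t:=\theta^{-1}\|x_t\|^2-2\eta\Delta_t^\top x_t+\frac12\|u_t\|^2$. Moreover $2\eta\Delta_t^\top x_t\le\rho^{-1}\|u_t\|\|x_t\|$, so $V_t\ge\|x_t\|^2/(2\theta)$. Since $V_0=R^2/\theta$, part (i) follows. \qed

\subsection{Lower bound}
The assumption $q\le1/4$ implies $\theta\ge3/4$. Choose $n\ge N$ with $\theta^{n+1-N}\le1/2$. Write $\om=(\om^0,\dots,\om^n)$ with blocks in $\R^{N+2}$, and let
\[
\Omega=\{\om:\|\om^i\|\le\rho^i\text{ for }0\le i\le n\},\qquad\om_0=0 .
\]
For unit vectors $v_0,\dots,v_n\in\R^{N+2}$, put $s_i=v_i^\top\om^i$ and $s_{-1}=1/\rho$, and define
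\[
F(\om)^i=-L|s_{i-1}|\,v_i+\mu(\om^i-s_iv_i).
\]

\emph{The operator belongs to the class.} It acts separately on the coordinates $(s_i)$ and on their orthogonal complement, with Lipschitz constants at most $L$ and $\mu$. So it is $L$-Lipschitz. Let $\om^*$ have blocks $\rho^iv_i$. Then $F(\om^*)^i=-L\rho^{i-1}v_i$, so $\om^*$ solves \eqref{eq:vip}.

For $\om\in\Omega$, write $s_i=\rho^i\sigma_i$, with $|\sigma_i|\le1$ and $\sigma_{-1}=1$. The orthogonal complement contributes equally to both sides of \eqref{eq:minty}, which therefore reduces to
\begin{equation}\label{eq:chain}
\sum_{i=0}^n\theta^i|\sigma_{i-1}|(1-\sigma_i)\ge(1-\theta)\sum_{i=0}^n\theta^i(1-\sigma_i)^2 .
\end{equation}
For $\sigma,\sigma'\in[-1,1]$ we claim that
\begin{equation}\label{eq:link}
|\sigma'|(1-\sigma)+(1-|\sigma'|)\ge(1-\theta)(1-\sigma)^2+\theta(1-|\sigma|).
\end{equation}
The left side equals $1-|\sigma'|\sigma$. If $\sigma\ge0$, it is at least $1-\sigma$, and the right side is at most $1-\sigma$. If $\sigma\le0$, the left side is at least $1$. The right side is then convex in $\sigma\in[-1,0]$, with endpoint values $4(1-\theta)\le1$ and $1$. This proves \eqref{eq:link}. Apply it to $(\sigma',\sigma)=(\sigma_{i-1},\sigma_i)$, multiply by $\theta^i$ and sum. The terms $1-|\sigma_i|$ telescope and leave $\theta^{n+1}(1-|\sigma_n|)\ge0$ on the right. This proves \eqref{eq:chain}.

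\emph{Choice of the vectors.} Let $\xi_0,\dots,\xi_{N-1}$ be the queries and $\xi_N$ the output. When $\xi_k$ is made, for $k<N$, choose $v_k$ orthogonal to the $k$-th blocks of $\xi_0,\dots,\xi_k$. At the end, for each $i\ge N$, choose $v_i$ orthogonal to the $i$-th blocks of $\xi_0,\dots,\xi_N$. At the point $\xi_k$ we then have $s_i=0$ for all $i\ge k$. Hence $F(\xi_k)$ is determined by $v_0,\dots,v_k$, and the construction is consistent. Finally,
\[
\|\xi_N-\om^*\|^2\ge\sum_{i=N}^n\theta^i\ge\frac{\theta^N}{2(1-\theta)}\ge\frac12\theta^NR^2 .
\]
This proves part (ii). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We must show that $\gamma^N\|\om_N-\om^*\|^2\le CR^2$. We work with finitely supported sequences $x=(x_t)_{t\in\mathbb Z}$ in $\R^d$ and the inner product $\ip xy:=\sum_t\gamma^tx_t^\top y_t$. The variable $w$ acts as the delay, $(wx)_t=x_{t-1}$. Its adjoint is $\gamma w^{-1}$, and $\nm{w^{-1}x}=\gamma^{-1/2}\nm x$.

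\subsection{Three algebraic lemmas}

\begin{lemma}\label{lem:complete}
Let $u=(1-w)x$. For every real polynomial $H$,
\[
\nm{Hu}^2=(\gamma-1)H^{[0]}\nm x^2+\ip{\widehat Hu}x .
\]
Moreover, $\nm{Qx}^2=(15+\gamma)\nm x^2-6\ip ux$.
\end{lemma}
\begin{proof}
Since $\ip{w^{j+k}u}{w^ju}=\gamma^j\ip{w^ku}u$, we have
\[
\nm{Hu}^2=H^{[0]}\nm u^2+2\sum_{k\ge1}H^{[k]}\ip{w^ku}u .
\]
Substitute $\nm u^2=(\gamma-1)\nm x^2+2\ip ux$ and $\ip{w^ku}u=\ip{(w^k-\gamma w^{k-1})u}x$, and compare with \eqref{eq:hat}. For the last claim, expand $\nm{Qx}^2=(9+\gamma)\nm x^2+6\ip{wx}x$ and use $wx=x-u$.
\end{proof}

\begin{lemma}\label{lem:identity}
For all sequences $f$ and $x$, with $u=(1-w)x$,
\[
\ip{Af}x=9\gamma\ip f{Qx}+\ip{(1-w^4)f}{Ku}+\ip{(1-w)f}{w^{-1}Tu}.
\]
\end{lemma}
\begin{proof}
Note that $(1-w)K=(1-w^4)Q$. After taking adjoints, the claim becomes
\begin{equation}\label{eq:laurent}
A(\gamma/w)=(3+w)\big(1+9\gamma+\gamma^4-w^4-\gamma^4w^{-4}\big)+(1-\gamma/w)\,w^{-1}(1-w)T(w).
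\end{equation}
We have $w^{-1}(1-w)T=T_0w^{-1}-\sum_{j=0}^5U_jw^j$, where $U_j:=T_j-T_{j+1}$. Explicitly,
\[
(U_0,\dots,U_5)=\big(3+28\gamma+9\gamma^2,\ \ 1+9\gamma-3\gamma^3,\ \ -\gamma^2(3+\gamma),\ \ -\gamma(3+\gamma),\ \ -(3+\gamma),\ \ -1\big).
\]
For $j=0,\dots,5$, the numbers $U_j-\gamma U_{j+1}$ are
\[
3(1+9\gamma+\gamma^4),\quad1+9\gamma+\gamma^4,\quad0,\quad0,\quad-3,\quad-1 .
\]
So the nonnegative powers of $w$ cancel on the right of \eqref{eq:laurent}. What remains is
\[
(T_0+\gamma U_0)w^{-1}-\gamma T_0w^{-2}-\gamma^4w^{-3}-3\gamma^4w^{-4},
\]
which is $A(\gamma/w)$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\Pi:=9\gamma(15+\gamma)+(\gamma-1)K^{[0]}$. For all $\gamma\ge1$, $\ \Pi\ge\nu\sqrt{Q^{[0]}T^{[0]}}$.
\end{lemma}
\begin{proof}
The definitions give $Q^{[0]}=9+\gamma$ and
\begin{align*}
\Pi&=-9+128\gamma+9\gamma^2+15\gamma^4+\gamma^5,\\
T^{[0]}&=9\gamma+1075\gamma^2+427\gamma^3-159\gamma^4+9\gamma^5+81\gamma^6+25\gamma^7+\gamma^8 .
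\end{align*}
In the variable $s=\gamma-1\ge0$, the coefficients are as follows.
\begin{center}\footnotesize
\begin{tabular}{lrrrrrrrrrrr}
\toprule
&$1$&$s$&$s^2$&$s^3$&$s^4$&$s^5$&$s^6$&$s^7$&$s^8$&$s^9$&$s^{10}$\\
\midrule
$\Pi$&144&211&109&70&20&1\\
$T^{[0]}$&1468&3518&3260&2432&2046&1076&284&33&1\\
$\Pi^2$&20736&60768&75913&66158&47181&23988&9682&3018&540&40&1\\
$Q^{[0]}T^{[0]}$&14680&36648&36118&27580&22892&12806&3916&614&43&1&0\\
\bottomrule
\end{tabular}
\end{center}
The constant terms of the last two rows have ratio $\nu^2<3/2$. Every other coefficient of $\Pi^2$ is at least $3/2$ times the one below it. Hence $\Pi^2\ge\nu^2Q^{[0]}T^{[0]}$, and $\Pi>0$.
\end{proof}

\subsection{An inequality for all feasible sequences}

\begin{lemma}\label{lem:passive}
Let Assumption~\ref{ass} hold, and let $x$ be finitely supported with $\om^*+x_t\in\Omega$ for all $t$. Put $u=(1-w)x$ and $f_t=F\big(\om^*+\frac14(Qx)_t\big)-F(\om^*)$. Then
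\[
\ip{Af+Du}x\ge0 .
\]
\end{lemma}
\begin{proof}
The points $p_t=\om^*+\frac14(Qx)_t$ lie in $\Omega$, and $f$ is finitely supported. Apply strong monotonicity to the pairs $(p_t,\om^*)$ and $(p_t,p_{t-4})$, and Lipschitz continuity to $(p_t,p_{t-1})$. Summing with weights $\gamma^t$ gives
\[
\ip f{Qx}\ge\frac\mu4\nm{Qx}^2,\qquad
\ip{(1-w^4)f}{Ku}\ge\frac\mu4\nm{Ku}^2,\qquad
\nm{(1-w)f}\le\frac L4\nm{Qu}.
\]
By Lemma~\ref{lem:identity} and the Cauchy--Schwarz and Young inequalities,
\[
\ip{Af}x\ge\frac\mu4\big(9\gamma\nm{Qx}^2+\nm{Ku}^2\big)-\frac L{8\sqrt\gamma}\big(\tau\nm{Qu}^2+\tau^{-1}\nm{Tu}^2\big).
\]
Rewrite the four squared norms with Lemma~\ref{lem:complete}. By \eqref{eq:D}, the terms that contain $u$ add up to $-\ip{Du}x$. Also $\tau Q^{[0]}+\tau^{-1}T^{[0]}=2\sqrt{Q^{[0]}T^{[0]}}$. We obtain
\[
\ip{Af+Du}x\ge\frac14\Big(\mu\Pi-L\frac{\gamma-1}{\sqrt\gamma}\sqrt{Q^{[0]}T^{[0]}}\Big)\nm x^2 .
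\]
By \eqref{eq:rho1}, $L(\gamma-1)/\sqrt\gamma=\nu\mu$. The right side is therefore nonnegative by Lemma~\ref{lem:poly}.
\end{proof}

\begin{lemma}\label{lem:D0}
We have $A(1)=9\gamma(3+\gamma)\ge36$ and $D_0\ge36L/13$.
\end{lemma}
\begin{proof}
The value of $A(1)$ follows from the definition of $A$. Apply Lemma~\ref{lem:passive} to $\Omega=\R$ and $F(\om)=L\om$. It gives $\ip{Bx}x\ge0$ for all $x$, where $B:=\frac L4AQ+(1-w)D$. This polynomial has degree at most $6$, and $B_0=D_0$. For $k\ge1$, take $x_0=1$, $x_k=\pm\gamma^{-k/2}$ and all other entries zero. We get $2D_0\ge\gamma^{k/2}|B_k|\ge|B_k|$. Hence $LA(1)=B(1)\le13D_0$.
\end{proof}

\subsection{End of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $N\ge1$ and define
\[
x_t=\om_t-\om^*\ \ (-5\le t<N),\qquad x_N=\tfrac12(\om_N-\om^*),\qquad x_t=0\ \text{ otherwise}.
\]
This sequence is admissible in Lemma~\ref{lem:passive}. With $G=Af+Du$, the lemma gives $\sum_{t=-5}^N\gamma^tG_t^\top x_t\ge0$.

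Let $v_t$ be the point that is projected in \eqref{eq:update}. The vector $G_t$ depends only on $x_{t-6},\dots,x_t$. Since $A_0=0$, it depends on $x_t$ only through the term $D_0x_t$. Consequently,
\begin{align*}
G_t&=D_0(\om_t-v_t)-A(1)F(\om^*)\qquad(1\le t<N),\\
G_N&=D_0(\om_N-v_N)-A(1)F(\om^*)-\tfrac12D_0(\om_N-\om^*).
\end{align*}
By Lemmas~\ref{lem:proj} and~\ref{lem:D0}, $G_t^\top x_t\le0$ for $1\le t<N$, and $G_N^\top x_N\le-\frac14D_0\|\om_N-\om^*\|^2$.

For $t\le0$ we have $\gamma^t\le1$ and $\|f_t\|\le LR$, and the only $u_t$ that can be nonzero is $u_{-5}=\om_0-\om^*$. Therefore
\[
\frac{D_0}4\gamma^N\|\om_N-\om^*\|^2\le\sum_{t=-5}^0\gamma^tG_t^\top x_t\le\Big(6L\sum_j|A_j|+\sum_j|D_j|\Big)R^2 .
\]
The numbers $A_j$ and $D_j/L$ are continuous functions of $q\in[0,1]$, so they are bounded by an absolute constant. Since $D_0\ge36L/13$, the claimed bound follows. Finally, $\log(1/\rho_1)=\operatorname{arsinh}(\nu q/2)$, so the exponent is $\nu$.
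\end{proof}

\section{Proofs for affine operators}\label{app:affine}

\subsection{The conformal map and the coefficients}

\begin{lemma}\label{lem:psi}
With the principal branch of the power, \eqref{eq:psi} defines a conformal map from $\{|z|>1\}$ onto $\C\setminus E$ with $\psi(\infty)=\infty$. It extends continuously to the unit circle, with values in $\partial E$. Its Laurent coefficients are real, and $\psi(1/\rho_*)=0$.
\end{lemma}
\begin{proof}
Let $p=2-\alpha/\pi$. On the Riemann sphere, $z\mapsto(z-e^{i\beta})/(z-e^{-i\beta})$ maps the exterior of the unit disc onto the half-plane $\beta-\pi<\arg<\beta$. The $p$-th power maps this half-plane onto the sector $-\pi<\arg<\pi-\alpha$. The map $\lambda\mapsto(\lambda-Le^{-i\alpha})/(\lambda-Le^{i\alpha})$ sends the chord of $E$ to the negative real axis, the arc of $E$ to the ray $\arg=\pi-\alpha$, and $\infty$ to $1$. So it maps the exterior of $E$ onto the same sector. This proves the claims on the mapping and its boundary values.

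For real $z$ the right side of \eqref{eq:psi} has modulus one, so $\psi(z)$ is real. Let $\phi=\alpha/p$, and note that $\phi+\beta=\pi/2+\phi/2$. For real $z>1$, we have $\psi(z)=0$ when $\arg(z-e^{i\beta})=-\phi$. By the law of sines in the triangle $(0,z,e^{i\beta})$, this happens at
\[
z=\frac{\sin(\phi+\beta)}{\sin\phi}=\frac1{2\sin(\phi/2)}=\frac1{\rho_*}.\qedhere
\]
\end{proof}

For sequences indexed by $t\ge0$, we write $(a*y)_t=\sum_{s=0}^ta_{t-s}y_s$.

\begin{lemma}\label{lem:signs}
For all $t\ge1$, we have $c_t\ge\rho_*^{-t}-1>0$, $\ (b*c)_t=0$ and $(a*c)_t>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:generating}, $c_t=\Phi_t(0)$. The first claim follows from \eqref{eq:KP} at $z=1/\rho_*$. The second holds because the last two series in \eqref{eq:abc} are reciprocal.

The generating series of $a*c$ is $-1/\psi$. Applying $z\frac{d}{dz}$ to it gives $z\psi'/\psi^2$, which is also the derivative of \eqref{eq:generating} in $\lambda$ at $0$. Hence $t\,(a*c)_t=-\Phi_t'(0)$. By \eqref{eq:KP}, $\Phi_t$ does not vanish outside $E$. Its zeros $\lambda_1,\dots,\lambda_t$ thus have positive real parts, and the real number $-\Phi_t'(0)=c_t\sum_i\lambda_i^{-1}$ is positive.
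\end{proof}

\subsection{Proof of Theorem~\ref{thm:faber}}
We prove a version that allows a nonlinear remainder, which is needed in \S\ref{app:combined}. In the next two lemmas, Assumption~\ref{ass} holds and $F$ has derivative $J$ at $\om^*$.

\begin{lemma}\label{lem:faberpos}
For all $y_0,\dots,y_N\in W$, $\ \sum_{t=0}^Ny_t^\top(b*y+a*Jy)_t\ge0$.
\end{lemma}
\begin{proof}
Let $Y(\vartheta)=\sum_{t=0}^Ny_te^{it\vartheta}\in W+iW$. Fix $0<\sigma<1$ and put $z=\sigma^{-1}e^{-i\vartheta}$. Since $\psi'$ does not vanish, the first two series in \eqref{eq:abc} converge uniformly on this circle. Integrating term by term gives
\[
\sum_{0\le s\le t\le N}\sigma^{t-s}\,y_t^\top(b_{t-s}I+a_{t-s}J)y_s
=\frac1{2\pi}\int_0^{2\pi}\re\frac{\psi(z)\|Y\|^2-Y^{\mathsf H}JY}{z\psi'(z)}\,d\vartheta .
\]
The integrand is nonnegative by Lemma~\ref{lem:J} and \eqref{eq:star}. Let $\sigma\uparrow1$.
\end{proof}

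\begin{lemma}\label{lem:robust}
Let $(\om_t)$ follow \eqref{eq:faber}, and put $y_t=c_t(\om_t-\om^*)$. Let $N\ge1$ and $\delta\ge0$. If \eqref{eq:remainder} holds at $\om_0,\dots,\om_{N-1}$, then
\[
\frac14\|y_N\|^2\le\|y_0\|^2+\delta LN\Big(\sum_{j=1}^N|a_j|\Big)\max_{0\le t\le N}\|y_t\|^2 .
\]
\end{lemma}
\begin{proof}
Let $f_t=c_t(F(\om_t)-F(\om^*))$ and $e_t=f_t-Jy_t$. Then $\|e_t\|\le\delta L\|y_t\|$ for $t<N$. Put $G=b*y+a*f$, so that $G_0=y_0$. For $t\ge1$, let $v_t$ be the point that is projected in \eqref{eq:faber}. Since $(b*c)_t=0$,
\[
G_t=c_t(\om_t-v_t)-(a*c)_tF(\om^*).
\]
Lemmas~\ref{lem:proj} and~\ref{lem:signs} give $y_t^\top G_t\le0$ for $t\ge1$.

Now apply Lemma~\ref{lem:faberpos} to $(y_0,\dots,y_{N-1},\frac12y_N)$. Because $a_0=0$ and $b_0=1$, it reads
\[
0\le\|y_0\|^2+\sum_{t=1}^{N-1}y_t^\top\big(G_t-(a*e)_t\big)+\tfrac12y_N^\top\big(G_N-(a*e)_N-\tfrac12y_N\big).
\]
Drop the nonpositive terms $y_t^\top G_t$. The claim then follows from $\|(a*e)_t\|\le\delta L\big(\sum_{j=1}^N|a_j|\big)\max_{s<N}\|y_s\|$ for $t\le N$.
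\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faber}]
For affine $F$, \eqref{eq:remainder} holds on $\Omega$ with $\delta=0$. Lemma~\ref{lem:robust} gives $c_t\|\om_t-\om^*\|\le2R$, and $c_t\ge\rho_*^{-t}-1$ by Lemma~\ref{lem:signs}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:hard}
Let $N\ge1$, and let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. There are a matrix $H$ and a vector $\bar x\ne0$ such that $H+H^\top\succeq2\mu I$, $\|H\|\le L$, and
\[
He_k\in\spn(e_0,\dots,e_{k+1})\ \ (k<N),\qquad H\bar x\in\spn(e_0),\qquad e_N^\top\bar x=\rho_*^N\|\bar x\| .
\]
\end{lemma}
\begin{proof}
Consider the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients. It has the orthonormal basis $(z^k)_{k\in\mathbb Z}$. By Lemma~\ref{lem:psi}, multiplication by $\psi$ acts on this space, is $\mu$-strongly monotone, and has norm at most $L$.

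Let $\bar x(z)=1/(1-\rho_*z)=\sum_{k\ge0}\rho_*^kz^k$. The functions $e_k=z^k$ for $0\le k<N$ and $e_N=z^N\bar x/\|\bar x\|$ are orthonormal. Their span contains $\bar x$, whose last coordinate is $\rho_*^N\|\bar x\|$. Let $H$ be multiplication by $\psi$ followed by the orthogonal projection onto this span. It inherits the bounds $\mu$ and $L$.

The function $\psi z^k$ contains no power of $z$ above $k+1$, which gives the claim on $He_k$. Since $\psi(1/\rho_*)=0$, the function $\psi(z)/(1-\rho_*z)$ is holomorphic and bounded on $\{|z|>1\}$. It therefore contains no positive power of $z$, which gives the claim on $H\bar x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a matrix $V$ with orthonormal columns $v_0,\dots,v_N\in\R^{2N+2}$, let
\[
F(\om)=VH(V^\top\om-\bar x)+\mu(I-VV^\top)\om .
\]
This operator satisfies Assumption~\ref{ass}, and $\om^*=V\bar x$. Let $\xi_0,\dots,\xi_{N-1}$ be the queries and $\xi_N$ the output. Once $\xi_k$ is known, choose $v_k$ orthogonal to $\xi_0,\dots,\xi_k$ and to $v_0,\dots,v_{k-1}$. There are at most $2N+1$ conditions, so this is possible.

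With these choices, $V^\top\xi_k\in\spn(e_0,\dots,e_{k-1})$. By Lemma~\ref{lem:hard}, $F(\xi_k)$ is then determined by $v_0,\dots,v_k$, so the construction is consistent. Finally, $\|\xi_N-\om^*\|\ge|v_N^\top(\xi_N-\om^*)|=\rho_*^N\|\bar x\|=\rho_*^NR$.
\end{proof}

\section{Proof of Theorem~\ref{thm:combined}}\label{app:combined}
Write $\bar\rho_1=\rho_1+\epsilon$ and $\bar\rho_*=\rho_*+\epsilon$, so that $\bar\rho_*\le\bar\rho_1<1$. With $C$ from Thm.~\ref{thm:main}, choose $n$, then $m$ and $\delta>0$, such that
\begin{equation}\label{eq:params}
\frac{18}q\,\frac{\rho_*^n}{1-\rho_*^n}\le\bar\rho_*^{\,n+1},\qquad
\frac{6\sqrt C}q\,\rho_1^m\le\bar\rho_1^{\,n+m+2},\qquad
\delta Ln\sum_{j=1}^n|a_j|\le\frac18 .
\end{equation}
These choices depend only on $q$ and $\epsilon$, since $La_j$ depends only on $q$. Put
\[
\ell:=n+m+2,\qquad C'':=\frac6q\,\bar\rho_*^{\,-2\ell},\qquad C':=\frac{3C''}{1-\rho_*}.
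\]

\begin{lemma}\label{lem:accept}
In the setting of part (ii), an epoch that starts within distance $(1-\rho_*)r/3$ of $\om^*$ passes the test in Step~2.
\end{lemma}
\begin{proof}
Within this proof, let $\om_0=\bar\om,\dots,\om_n=\om^+$ be the iterates of Step~1, and let $y_t=c_t(\om_t-\om^*)$. We show by induction that $\|y_t\|\le3\|y_0\|$ for $t\le n$.

Suppose that this holds for all $t<N$, where $1\le N\le n$. Since $c_t\ge1-\rho_*$ for all $t\ge0$, the points $\om_0,\dots,\om_{N-1}$ are within distance $r$ of $\om^*$. So Lemma~\ref{lem:robust} applies. If $\|y_N\|>3\|y_0\|$, the maximum in that lemma is attained at $N$. Then \eqref{eq:params} gives $\|y_N\|^2\le8\|y_0\|^2$, a contradiction.

By Lemmas~\ref{lem:res} and~\ref{lem:signs} and by \eqref{eq:params},
\[
\res(\om^+)\le\frac9{c_n}\|\bar\om-\om^*\|\le\frac{18}{q\,c_n}\res(\bar\om)\le\bar\rho_*^{\,n+1}\res(\bar\om).\qedhere
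\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:combined}]
An epoch that passes the test makes $n+1$ calls and multiplies the residual by at most $\bar\rho_*^{\,n+1}$. Any other epoch makes $\ell$ calls. By Thm.~\ref{thm:main}, Lemma~\ref{lem:res} and \eqref{eq:params}, it multiplies the residual by at most $6\sqrt C\rho_1^m/q\le\bar\rho_1^{\,\ell}$. Thus every completed epoch contracts the residual by a factor of at most $\bar\rho_1$ per call. At most $\ell$ of the first $t$ calls belong to an unfinished epoch, so Lemma~\ref{lem:res} gives
\[
\|\bar\om_t-\om^*\|\le\frac6q\,\bar\rho_1^{\,t-\ell}R\le C''\bar\rho_1^{\,t}R .
\]
This proves (i).

By the definition of $t_0$, the same bound shows that every epoch starting at a time $t\ge t_0$ starts within distance $(1-\rho_*)r/3$ of $\om^*$. By Lemma~\ref{lem:accept}, it contracts the residual by a factor of at most $\bar\rho_*$ per call. For $t\ge t_0$, we may therefore assign the factor $\bar\rho_1$ to each of the first $t_0$ calls and the factor $\bar\rho_*$ to each of the next $t-t_0$ calls, with at most $2\ell$ exceptions. The exceptions are the calls of the epoch in progress at time $t_0$ and of the epoch in progress at time $t$. Each of them costs a factor of at most $1/\bar\rho_*$. Applying Lemma~\ref{lem:res} once more,
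\[
\|\bar\om_t-\om^*\|\le\frac6q\,\bar\rho_*^{\,-2\ell}\,\bar\rho_1^{\,t_0}\,\bar\rho_*^{\,t-t_0}R\le C'\bar\rho_1^{\,t_0}\,\bar\rho_*^{\,t-t_0}R,
\]
which proves (ii).
\end{proof}

\end{document}
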